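# Online Learning for Unknown POMDPs with Far Fewer Observations than States

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to control an unknown Partially Observable Markov Decision Process (POMDP) can take exponential time. The known $\sqrt T$ regret bounds with polynomial constants for the average-cost problem assume that the law of one observation determines the law of the hidden state. This requires at least as many observations as states. In this paper, we show that a little randomness in the observation kernel can replace this assumption. We consider average-cost POMDPs with positive, unknown transition and observation kernels, observed costs, and no resets. The prior on the transitions is otherwise arbitrary, and the observation kernel carries a random perturbation of inverse-polynomial size. For $S$ states and only $S^\epsilon$ observations, with any fixed $\epsilon>0$, we prove that posterior sampling with a short warm-up has Bayesian regret $\tilde{\mathcal O}(\sqrt T)$ with a polynomial constant. With $\Theta(\log^2S)$ observations, the constant is quasi-polynomial. No rank, revealing or identifiability condition is needed. Without the perturbation, regret can stay linear for an exponentially long time.

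## 1 Introduction

In online reinforcement learning, an agent controls an unknown system and is judged by its regret, the cost it pays beyond that of an optimal controller. Partial observability makes exploration much harder. A system can carry a signal through many states without any visible effect, so that the agent has to guess a long sequence of actions before it learns anything.

Jafarnia-Jahromi et al. (2021) proposed the posterior sampling algorithm `PSRL-POMDP` for average-cost POMDPs. They proved a Bayesian regret bound of $\tilde{\mathcal O}(T^{2/3})$ for a known observation kernel, assuming that beliefs and transition estimates concentrate. They left open the rate $\sqrt T$, the removal of these assumptions, and the case of an unknown observation kernel. Later work reached $\sqrt T$ for observation kernels of full rank. This excludes the *overcomplete* case, where the number of observations $O$ is smaller than the number of states $S$.

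In this paper, we treat the overcomplete case under a smoothness condition on the prior. Suppose that all transition and observation probabilities are at least $\sigma$, and that the observation kernel is random at scale $\sigma$ given the transitions. With $A$ actions, we prove that posterior sampling achieves

$$
\mathbb E[R_T]\le (SAO/\sigma)^{\mathcal O(m)}\sqrt T\,\log^4T .
$$

Here $m=\mathcal O(1/\epsilon)$ if $O\ge S^\epsilon$ and $S$ is large, and $m=\mathcal O(\log S)$ if $O$ is at least a constant times $\log^2S$. The transition matrices may be singular or arbitrarily ill-conditioned. The model need not be identifiable, and its state need not be revealed by any number of observations. To our knowledge, this is the first $\sqrt T$ regret bound with polynomial constants for average-cost POMDPs with $O\ll S$.

The proof rests on two structural results.

1. For any dynamics, whatever survives $m$ steps can be both measured and reproduced, with small coefficients, by experiments of length $m$ (Theorem 1).
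2. Consequently, the predictions of two models differ by a *linear* function of their short-window statistics, up to a *quadratic* error. The bound involves no singular value of either model (Theorem 2).

About $\sqrt T$ random actions make the quadratic error negligible. What remains is a linear problem, which posterior sampling solves while it exploits (Theorem 3).

### 1.1 Related Literature

**Average-cost POMDPs.** Xiong et al. (2022) obtain $\tilde{\mathcal O}(T^{2/3})$ regret by spectral estimation. Russo et al. (2025a) obtain $\tilde{\mathcal O}(\sqrt T)$ with a known observation kernel, and Russo et al. (2025b) extend this rate to an unknown one. These works assume positive transition probabilities, as we do. They also need a full-rank observation kernel, so $O\ge S$.

**Episodic POMDPs.** Combination locks give exponential lower bounds (Krishnamurthy et al., 2016), including for Bayesian regret (Tang et al., 2023). Polynomial bounds hold under revealing conditions (Jin et al., 2020; Liu et al., 2022a), for well-conditioned predictive state representations (Chen et al., 2022; Liu et al., 2022b), and under past and future sufficiency (Wang et al., 2022). Theorem 1 derives a condition of this kind from smoothness. For multi-step revealing models, the usual overcomplete class, Chen et al. (2023) show that regret with polynomial constants is at least of order $T^{2/3}$. Polynomial learnability therefore does not by itself give the rate $\sqrt T$.

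**Overcomplete hidden Markov models.** Generic models are determined by short windows (Huang et al., 2014). Sharan et al. (2017) and Bhaskara et al. (2019) give polynomial guarantees for random or perturbed emissions, assuming sparse and well-conditioned transitions. We assume neither property, and we do not estimate parameters.

**Borrowed techniques.** Our perturbation model follows smoothed analysis (Spielman and Teng, 2004). Splitting coordinates into groups to obtain fresh randomness appears in Bhaskara et al. (2014). Lemma 2 uses a quantitative form of a fact going back to Flanders (1962): the derivative of a constant-rank matrix maps its kernel into its range. The product of errors in Theorem 2 is in the spirit of doubly robust estimation (Robins et al., 1994). Jun et al. (2019) explore first and then linearize in bilinear bandits. The regret calculation uses standard arguments from Abbasi-Yadkori et al. (2011), Russo and Van Roy (2014) and Ouyang et al. (2017).

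## 2 Preliminaries

A POMDP has $S\ge2$ states, $A$ actions, observations $1,\dots,O$, and a known cost function $c(a,o)\in[0,1]$. Its unknown model $\omega=(\theta,\eta,b_0)$ consists of a transition kernel, an observation kernel and the law of the initial state $s_0$. At time $t$, the agent chooses $a_t$, the state moves to $s_t\sim\theta(\cdot|s_{t-1},a_t)$, and the agent observes $o_t\sim\eta(\cdot|s_t)$ and pays $c(a_t,o_t)$. Costs are thus observed, as in Russo et al. (2025a). This differs from Jafarnia-Jahromi et al. (2021), where they are hidden.

Distributions on states are row vectors, and $\mathbf 1$ is the all-ones column. Define

$$
P_a(s,s')=\theta(s'|s,a),\qquad D_o=\operatorname{diag}(\eta(o|\cdot)),\qquad M_{ao}=P_aD_o .
$$

A *letter* is an action-observation pair, and a *word* is a finite sequence of letters. For a word $g$, let $M_g$ be the product of the matrices of its letters, with $M_\emptyset=I$. After a history $h$, the belief and the prediction of the next observation are

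$$
b_\omega(h)=\frac{b_0M_h}{b_0M_h\mathbf 1},\qquad \nu_\omega(o|h,a)=b_\omega(h)M_{ao}\mathbf 1 .
$$

**Assumption 1 (Positivity).** All entries of $\theta$ and $\eta$ are at least $\sigma>0$.

This implies the Bellman equation (see also Xiong et al., 2022).

**Lemma 1.** *Under Assumption 1, let $H=1+1/\sigma$. There are $J(\omega)\in[0,1]$ and a function $v(\cdot;\omega)$ from beliefs to $[0,H]$ such that*

$$
J(\omega)+v(b;\omega)=\min_a\sum_o (bM_{ao}\mathbf 1)\Big[c(a,o)+v\Big(\frac{bM_{ao}}{bM_{ao}\mathbf 1};\omega\Big)\Big]. \tag{1}
$$

The proof is in Appendix C. Telescoping (1) shows that $J(\omega)$ is the optimal average cost over all history-dependent policies. It is attained by the policy $\pi^*(b;\omega)$ that selects a minimizer in (1). We fix measurable choices of $v$ and $\pi^*$.

**The learning protocol.** The true model $\omega_*$ is drawn from a prior $f$ supported on models that satisfy Assumption 1. The agent interacts with it along one trajectory, and its Bayesian regret is

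$$
\mathbb E[R_T]=\mathbb E\sum_{t=1}^T\big[c(a_t,o_t)-J(\omega_*)\big].
$$

Group the observations into pairs $\{2j-1,2j\}$, for $j\le\lfloor O/2\rfloor$.

**Assumption 2 (Smoothness).** For every state $s$ and pair $j$, condition on $\theta$ and on all entries of $\eta$ except $\eta(2j-1|s)$ and $\eta(2j|s)$. Under the prior, the conditional density of $\eta(2j|s)$ is at most $1/\sigma$.

For example, draw a POMDP from any distribution. Mix its kernels with the uniform ones so that every entry is at least $2\sigma$. Then, in each state and pair, transfer an independent amount of probability, uniform on $[-\sigma,\sigma]$, between the two observations. Both assumptions hold, and each row moves by $\mathcal O(\sigma\max\{S,O\})$ in total variation.

Positivity alone does not make learning tractable, as the following variant of the combination lock shows. It is proved in Appendix C.

**Proposition 1.** *Let $S\ge4$ and $O\ge2$ be even, and let $A=3$. There is a prior satisfying Assumption 1 with $\sigma=\min\{S^{-2},1/(2O)\}$ under which every algorithm has $\mathbb E[R_T]\ge T/(8S)$ for all $T\le 2^{S/2-4}/S$.*

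For the upper bounds, fix integers $m\ge1$ and $B\ge2$ such that

$$
B^m>S,\qquad O\ge 36\,m^2B. \tag{2}
$$

If $O\ge S^\epsilon$ and $S$ is large enough in terms of $\epsilon$, we can take $m=\lceil2/\epsilon\rceil$ and $B=\lfloor S^{1/m}\rfloor+1$. If $O\ge72(1+\log_2S)^2$, we can take $B=2$ and $m=\lfloor\log_2S\rfloor+1$. We write $Q$ for any quantity bounded by $(SAO/\sigma)^{Cm}$, where $C$ is an absolute constant that may change between occurrences.

## 3 The Algorithm

Algorithm 1 is `PSRL-POMDP` with three changes. The posterior also covers the observation kernel, the episodes have fixed length, and a warm-up comes first. No pseudo-counts are needed. Set

$$
N=\lceil\sqrt T\rceil,\qquad L=\lceil\sigma^{-1}\log T\rceil,\qquad n=4m+1 .
$$

> **Algorithm 1: `PSRL-POMDP` with warm-up**
>
> **Require:** prior $f$, horizon $T$, parameters $\sigma$ and $m$. Stop at time $T$.
>
> 1. Play $T_0=N(L+n)$ independent, uniformly random actions.
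> 2. For episodes $k=1,2,\dots$:
>    - Sample $\omega_k$ from the posterior given the whole history.
>    - For $N$ steps, play $\pi^*(b_{\omega_k}(h);\omega_k)$, where $h$ is the current history.

The posterior after history $h$ is proportional to $(b_0M_h\mathbf 1)f(d\omega)$. The linear representations constructed below are used only in the analysis.

## 4 Structure of Smoothed POMDPs

Let $\mu$ be the stationary law of $\bar P=A^{-1}\sum_aP_a$. It depends only on $\theta$, and its entries are at least $\sigma$. Write

$$
p_\omega(g)=\mu M_g\mathbf 1 .
$$

This is the probability of the observations in $g$ when its actions are played from $\mu$. The *window vector* $W_\omega\in\mathbb R^d$ lists $p_\omega(g)$ for all words of length at most $n$. Thus $d\le2(AO)^n$.

**Definition 1.** Let $\kappa(\omega)\in[1,\infty]$ be the smallest number such that the following hold for every word $w$ of length $m$:

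- each column of $M_w$ equals $\sum_{|g|=m}y(g)\,M_g\mathbf 1$ for some $y$ with $\|y\|_1\le\kappa(\omega)$;
- each row of $M_w$ equals $\sum_{|g|=m}y(g)\,\mu M_g$ for some $y$ with $\|y\|_1\le\kappa(\omega)$.

A multi-step revealing condition would require the vectors $M_g\mathbf 1$ to span $\mathbb R^S$. Definition 1 asks nothing about directions that the dynamics erase.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (2), $\mathbb E[\kappa(\omega_*)^{16}]\le Q$.*

Put $G(\omega)=4S^3\sigma^{-4m-12}\kappa(\omega)^2$.

**Theorem 2.** *Let $\omega$ and $\omega'$ satisfy Assumption 1 and have finite $\kappa$. For histories $h$ of length at least $L$, there are vectors $\phi(h,a,o)\in\mathbb R^d$, depending on $\omega$ but not on $\omega'$, such that $\|\phi(h,a,o)\|_1\le2(L+1)G(\omega)$ and*

$$
\big|\nu_{\omega'}(o|h,a)-\nu_\omega(o|h,a)-\langle\phi(h,a,o),W_{\omega'}-W_\omega\rangle\big|\le 24u^2+2(1-\sigma)^L,
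$$

*where $u=(L+1)\max\{G(\omega),G(\omega')\}\,\|W_{\omega'}-W_\omega\|_\infty$.*

### 4.1 Proof of Theorem 1

The key step is a lemma about arbitrary matrices.

**Lemma 2.** *Fix real $S\times S$ matrices $P_1,\dots,P_m$, diagonal matrices $D_1,\dots,D_m$ with entries in $[0,1]$, and a column vector $\zeta$. Let $z_{t,i}\in\mathbb R^S$, for $t\le m$ and $i\le B$, be random vectors. Suppose that each of their $mBS$ coordinates has conditional density at most $1/\sigma$ given the others. Define $N_0=I$, $N_t=P_1D_1\cdots P_tD_t$, $\Psi_m=\zeta$, and*

$$
\Psi_{t-1}=\big[P_t\operatorname{diag}(z_{t,1})\Psi_t,\ \dots,\ P_t\operatorname{diag}(z_{t,B})\Psi_t\big],\qquad
\Phi=\big[N_0\Psi_0,\ \dots,\ N_{m-1}\Psi_{m-1}\big].
$$

*Suppose $B^m>S$, and fix a state $s_0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, there is a vector $y$ with*

$$
\Phi y=\zeta(s_0)N_me_{s_0},\qquad \|y\|_2\le\Lambda^m,\qquad\text{where }\Lambda=\frac{1568\,mB^{3/2}S^6}{\sigma\delta}.
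$$

The idea is that a vector witnessing failure can be chosen as a low-degree polynomial in the random coordinates. Such a vector is stable when one coordinate moves slightly. This stability forces a certain rank to drop by a factor $B$ at every step.

*Proof.* **Step 1: a polynomial witness.** Let $\mathbf n=\zeta(s_0)N_me_{s_0}$, which we may assume is nonzero. Fix $\alpha>0$ and set

$$
\Sigma=\alpha I+\Phi\Phi^\top,\qquad \tau_\alpha=\mathbf n^\top\Sigma^{-1}\mathbf n,\qquad x=\mathbf n^\top\operatorname{adj}(\Sigma),\qquad \lambda_0=(x\Sigma x^\top)^{1/2}>0 .
$$

Then $x\mathbf n=\tau_\alpha\det\Sigma$ and $\lambda_0^2=\tau_\alpha(\det\Sigma)^2$. Define

$$
x_t=xN_t,\qquad Y_t=\operatorname{diag}(x_t)\Psi_t,\qquad \lambda_t=\Lambda^t\lambda_0 ,
$$

and let $\rho_t$ be the number of singular values of $Y_t$ larger than $\lambda_t$. For $t<m$, the row $\mathbf 1^\top Y_t$ is a block of $x\Phi$. Hence

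$$
\|\mathbf 1^\top Y_t\|_2\le\lambda_0\le\lambda_t. \tag{3}
$$

We will show that, with probability at least $1-\delta$,

$$
B\rho_t\le\rho_{t-1}\qquad\text{for }t=1,\dots,m. \tag{4}
$$

Since $\rho_0\le S<B^m$, this gives $\rho_m=0$. The entry $s_0$ of the column $Y_m$ is $x\mathbf n$. So $|x\mathbf n|\le\Lambda^m\lambda_0$, which means $\tau_\alpha\le\Lambda^{2m}$. The events $\{\tau_\alpha\le\Lambda^{2m}\}$ decrease as $\alpha\downarrow0$, so their intersection has probability at least $1-\delta$. On this intersection, $\mathbf n$ lies in the range of $\Phi$ and its minimum-norm preimage has norm at most $\Lambda^m$. It remains to prove (4).

**Step 2: stability.** Set $r_0=\sigma\delta/(28mBS^3)$ and $r=r_0/(14S^2)$, so that $\Lambda=4S\sqrt B/r$. Consider one coordinate $z=z_{t,i}(s)$, with the others fixed. Abbreviate $Y=Y_{t-1}$ and $\lambda=\lambda_{t-1}$. Expanding in principal minors gives

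$$
F:=\det(\lambda^2I+YY^\top)=\sum_{U\subseteq[S]}c_U\det\big(\Psi_{t-1}\Psi_{t-1}^\top\big)_{U,U},
\qquad c_U=\lambda^{2(S-|U|)}\prod_{s'\in U}x_{t-1}(s')^2 .
$$

All the terms are nonnegative. Since $\Phi$ is affine in $z$, the quantities $x_{t-1}(s')$, $\lambda^2$, $c_U$ and $F$ are polynomials in $z$. Their degrees are at most $2S$, $4S$, $4S^2$ and $6S^2$, respectively.

The nonzero polynomials among $F$, $\lambda^2$ and the $x_{t-1}(s')$ have at most $14S^2$ complex roots in total. The probability that $z$ is within $r_0$ of one of them is at most $28S^2r_0/\sigma$. By a union bound, with probability at least $1-\delta$ this happens for none of the $mBS$ coordinates. We work on this event.

If a polynomial of degree $j$ has no root within $r_0$ of $z$, then moving $z$ to $z+r$ multiplies its absolute value by a factor between $(1-r/r_0)^j$ and $(1+r/r_0)^j$.

Now move $z$ to $z+r$ inside $\Psi_{t-1}$ only, keeping $x_{t-1}$ and $\lambda$ at their original values. This replaces $Y$ by $\tilde Y=Y+r\,\mathbf p\mathbf q^\top$. Here $\mathbf p=\operatorname{diag}(x_{t-1})P_te_s$, and $\mathbf q^\top$ is row $s$ of $\Psi_t$, placed in block $i$ and padded with zeros. Comparing the expansions term by term gives

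$$
\det(\lambda^2I+\tilde Y\tilde Y^\top)\le(1-r/r_0)^{-4S^2}F(z+r)\le(1-r/r_0)^{-4S^2}(1+r/r_0)^{6S^2}F(z)\le eF(z). \tag{5}
$$

**Step 3: the rank drops.** Let $R=(\lambda^2I+YY^\top)^{-1}$ and $R'=(\lambda^2I+Y^\top Y)^{-1}$. The determinant formula for a rank-two update, together with $I-Y^\top RY=\lambda^2R'$, gives

$$
\frac{\det(\lambda^2I+\tilde Y\tilde Y^\top)}{F(z)}=(1+r\,\mathbf p^\top RY\mathbf q)^2+r^2(\mathbf p^\top R\mathbf p)(\lambda^2\mathbf q^\top R'\mathbf q). \tag{6}
$$

We bound the last two factors from below. Since $\mathbf 1^\top\mathbf p=(x_{t-1}P_t)(s)$, the Cauchy–Schwarz inequality and (3) imply

$$
x_t(s)^2\le(\mathbf 1^\top\mathbf p)^2\le(\mathbf p^\top R\mathbf p)(\mathbf 1^\top R^{-1}\mathbf 1)\le(S+1)\lambda^2\,\mathbf p^\top R\mathbf p .
$$

Let $E$ be the span of the right singular vectors of $Y$ whose singular values exceed $\lambda$. It has dimension $\rho_{t-1}$ and is the same for all $i$ and $s$. We have $\lambda^2\mathbf q^\top R'\mathbf q\ge\frac12\operatorname{dist}(\mathbf q,E)^2$. Combining these bounds with (5) and (6),

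$$
\operatorname{dist}\big(x_t(s)\mathbf q,E\big)^2\le2e(S+1)\lambda^2/r^2\le11S\lambda^2/r^2 .
$$

As $(i,s)$ varies, the vectors $x_t(s)\mathbf q^\top$ are the $BS$ rows of the block-diagonal matrix $I_B\otimes Y_t$. This matrix is therefore within Frobenius distance $4S\sqrt B\,\lambda/r=\lambda_t$ of a matrix of rank at most $\rho_{t-1}$. It has $B\rho_t$ singular values larger than $\lambda_t$, so (4) follows. ∎

*Proof of Theorem 1.* Fix a word $w=(a_1o_1)\cdots(a_mo_m)$ and a state $s_0$. Discard the pairs of observations that contain one of $o_1,\dots,o_m$. By (2), the remaining pairs contain $17m$ disjoint groups of $mB$ pairs each.

Fix a group, and condition on $\theta$ and on all entries of $\eta$ outside it. Let the vectors $z_{t,i}$ be the vectors $\eta(2j|\cdot)$ for the pairs $j$ in this group. By Assumption 2, they satisfy the hypothesis of Lemma 2.

For columns, apply the lemma with $P_t=P_{a_t}$, $D_t=D_{o_t}$ and $\zeta=\mathbf 1$. Then $N_m=M_w$, and every column of $\Phi$ has the form $M_g\mathbf 1$ with $|g|=m$.

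For rows, apply it with $\zeta=\mu^\top$, the matrices $I,P_{a_m}^\top,\dots,P_{a_2}^\top$, and the diagonals $D_{o_m},\dots,D_{o_1}$. Then $M_w=P_{a_1}N_m^\top$, so each row of $M_w$ is a convex combination of rows of $N_m^\top$. Every column of $\Phi$ is the transpose of a vector $\mu D_{o_1'}P_{a_2}D_{o'_2}\cdots P_{a_m}D_{o'_m}$. Since $\mu=\mu\bar P$, this vector is an average of $A$ vectors $\mu M_g$ with $|g|=m$.

In both applications, $\zeta(s_0)\ge\sigma$ and $\Phi$ has at most $2B^m$ columns. So we obtain a representation of $N_me_{s_0}$ with $\ell_1$ norm at most $\sqrt{2B^m}\,\Lambda^m/\sigma=K_0\delta^{-m}$, where $1\le K_0\le Q$ does not depend on $\delta$.

Whether a group fails to provide this representation depends only on $\theta$, the entries of $\eta$ in that group, and the entries for $o_1,\dots,o_m$. Each group fails with conditional probability at most $\delta$ given the others. Hence all groups fail with probability at most $\delta^{17m}$. Take $\delta=x^{-1/m}$ and a union bound over $w$, $s_0$ and the two applications. For $x\ge1$, this gives

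$$
\mathbb P(\kappa>K_0x)\le2S(AO)^mx^{-17}.
$$

Integration yields $\mathbb E[\kappa^{16}]\le K_0^{16}\big(1+32S(AO)^m\big)\le Q$. ∎

### 4.2 Proof of Theorem 2

Unprimed quantities refer to $\omega$, and primed ones to $\omega'$. Let $\varepsilon=\|W'-W\|_\infty$.

For a nonempty word $g$, we have $M_g\mathbf 1=P_ay$ for some action $a$ and some $y\ge0$. Its entries therefore lie between $\sigma\|y\|_1$ and $\|y\|_1$. Using also $D_o\ge\sigma I$, we obtain, in either model and for all words,

$$
\sigma p(g)\le(M_g\mathbf 1)(s)\le p(g)/\sigma,\qquad p(g_1g_2)\ge\sigma p(g_1)p(g_2),\qquad p(g)\ge\sigma^{|g|}. \tag{7}
$$

**Step 1: an identity between words.** We use formal linear combinations of words, multiplied by concatenation. The maps $g\mapsto M_g$ and $g\mapsto p(g)$ extend linearly, and $\|\cdot\|_1$ denotes the sum of absolute coefficients.

For each word $g$, we choose combinations $\operatorname{fut}(g)$ and $\operatorname{past}(g)$ of words of length at most $m$ such that

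$$
M_{\operatorname{fut}(g)}\mathbf 1=M_g\mathbf 1,\qquad \mu M_{\operatorname{past}(g)}=\mu M_g .
$$

If $|g|\le m$, take both to be $g$. Otherwise, write $g=wg_1$ with $|w|=m$ and expand the columns of $M_w$ by Definition 1. This gives $\operatorname{fut}(g)$, of norm at most $S\kappa\,p(g_1)/\sigma$. Similarly, splitting off the last $m$ letters and expanding rows gives $\operatorname{past}(g)$, of norm at most $\kappa\,p(g_2)$, where $g_2$ is the remaining prefix. By (7),

$$
\|\operatorname{fut}(g)\|_1,\ \|\operatorname{past}(g)\|_1\le\gamma\,p(g),\qquad\text{where }\gamma=S\kappa\,\sigma^{-m-2}.
$$

Note that $G=4S\gamma^2\sigma^{-2m-8}$.

Fix a word $h=h_1\cdots h_\ell$ with $1\le\ell\le L+1$, and define

$$
l_j=\operatorname{past}(h_{1:j-1})\,h_j-\operatorname{past}(h_{1:j}),\qquad
r_t=h_t\operatorname{fut}(h_{t+1:\ell})-\operatorname{fut}(h_{t:\ell}).
$$

These are combinations of words of length at most $m+1$. They satisfy

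$$
\mu M_{l_j}=0,\qquad M_{r_t}\mathbf 1=0,\qquad
\|l_j\|_1\le2\gamma\,p(h_{1:j-1}),\qquad \|r_t\|_1\le2\gamma\,p(h_{t+1:\ell})/\sigma. \tag{8}
$$

Telescoping gives the two formal identities

$$
h=\operatorname{fut}(h)+\sum_{t=1}^\ell h_{1:t-1}r_t,\qquad
h_{1:i}=\operatorname{past}(h_{1:i})+\sum_{j=1}^il_jh_{j+1:i}.
$$

Substitute the second into the first, with $i=i(t)=\max\{0,t-1-2m\}$. We obtain

$$
h=\psi(h)+\sum_{t=1}^\ell\sum_{j=1}^{i(t)}l_j\,h_{j+1:t-1}\,r_t, \tag{9}
$$

where

$$
\psi(h)=\operatorname{fut}(h)+\sum_{t=1}^\ell\operatorname{past}(h_{1:i(t)})\,h_{i(t)+1:t-1}\,r_t .
$$

Every word in $\psi(h)$ has length at most $4m+1$, so we regard $\psi(h)$ as a vector in $\mathbb R^d$. It depends only on $\omega$ and $h$. By (7), $p(h_{1:i(t)})\,p(h_{t+1:\ell})\le\sigma^{-2m-3}p(h)$. Therefore

$$
\|\psi(h)\|_1\le\big(\gamma+2\ell\gamma^2\sigma^{-2m-4}\big)p(h)\le\ell G\,p(h). \tag{10}
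$$

By (8), the double sum in (9) vanishes under $p$. Applying $p'-p$ to (9) thus gives

$$
p'(h)-p(h)=\langle\psi(h),W'-W\rangle+\sum_{t=1}^\ell\sum_{j=1}^{i(t)}p'(l_j\,h_{j+1:t-1}\,r_t). \tag{11}
$$

**Step 2: the remainder is quadratic.** Each middle word in (11) has length at least $2m$. Write it as $w_1gw_2$ with $|w_1|=|w_2|=m$. The corresponding term is

$$
\big(\mu'M'_{l_j}M'_{w_1}\big)\,M'_g\,\big(M'_{w_2}M'_{r_t}\mathbf 1\big).
$$

By Definition 1 for $\omega'$, each entry of the first factor equals $\sum_{|w|=m}y(w)\,p'(l_jw)$ for some $y$ with $\|y\|_1\le\kappa'$. Since $p(l_jw)=0$, this entry is at most $\kappa'\varepsilon\|l_j\|_1$ in absolute value. In the same way, the row representation and $p(wr_t)=0$ bound each entry of the last factor by $\kappa'\varepsilon\|r_t\|_1$.

By (7), the entries of $M'_g$ sum to at most $Sp'(g)/\sigma$, and

$$
p(h_{1:j-1})\,p(g)\,p(h_{t+1:\ell})\le\sigma^{-2m-6}p(h).
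$$

Together with (8), these bounds give

$$
|p'(l_j\,h_{j+1:t-1}\,r_t)|\le G\kappa'^2\varepsilon^2\,p(h)\,\frac{p'(g)}{p(g)}. \tag{12}
$$

Suppose $u\le1/4$, and set $\chi(h)=\psi(h)/p(h)$. We claim that

$$
|\langle\chi(h),W'-W\rangle|\le u,\qquad
\Big|\frac{p'(h)}{p(h)}-1-\langle\chi(h),W'-W\rangle\Big|\le u^2. \tag{13}
$$

The first bound is (10). We prove the second by induction on $\ell$. The induction hypothesis gives $p'(g)\le2p(g)$ for all shorter words, and this is trivial for the empty word. The double sum in (11) has at most $\ell^2/2$ terms, and $\kappa'^2\le G'$. So (12) bounds it by $u^2p(h)$, as required.

**Step 3: predictions.** Now let $h$ be a history of length at least $L$, and let $g$ be its last $L$ letters. Let $g^+$ be $g$ followed by the letter $ao$. Define

$$
\bar\nu=p(g^+)/p(g),\qquad \phi(h,a,o)=\bar\nu\,\big(\chi(g^+)-\chi(g)\big).
$$

The bound on $\|\phi\|_1$ follows from (10). If $u\le1/4$, applying (13) to $g^+$ and $g$ gives

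$$
|\bar\nu'-\bar\nu-\langle\phi,W'-W\rangle|\le\frac{2u^2+2u(u+u^2)}{1-u-u^2}\le7u^2 .
$$

If $u>1/4$, the left side is at most $1+2u\le24u^2$.

Finally, in either model $|\nu(o|h,a)-\bar\nu|\le(1-\sigma)^L$, by the usual forgetting argument (Cappé et al., 2005). Indeed, conditionally on $g$, the hidden states form a Markov chain whose kernels do not depend on the initial law. Each kernel has the form $P_{a'}(s,s')y(s')/(P_{a'}y)(s)$ with $y>0$, so all its rows dominate $\sigma y^\top/\|y\|_1$. Each step therefore contracts total variation by a factor $1-\sigma$. Adding the two forgetting errors completes the proof. ∎

## 5 Regret Bound

We can now prove the main result.

**Theorem 3.** *Under Assumptions 1 and 2 and condition (2), there is an absolute constant $C$ such that, for all $T\ge3$, Algorithm 1 satisfies*

$$
\mathbb E[R_T]\le(SAO/\sigma)^{Cm}\sqrt T\,\log^4T .
$$

The exponent of $T$ cannot be improved uniformly over these priors. When the next state depends only on the action, they include two-armed bandits with a gap of order $T^{-1/2}$.

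### 5.1 Proof of Theorem 3

Let $h^t$ be the history before action $a_t$. Let $\mathcal T_k$ be the set of times in episode $k$, and let $t_k$ be its first element. There are at most $N$ episodes. Define

$$
\Delta_{k,t}(o)=\nu_{\omega_k}(o|h^t,a_t)-\nu_{\omega_*}(o|h^t,a_t),\qquad \delta_k=W_{\omega_k}-W_{\omega_*}.
$$

The next two lemmas are proved in Appendices A and B.

**Lemma 3.** $\ \mathbb E[R_T]\le T_0+HN+(H+1)\,\mathbb E\sum_k\sum_{t\in\mathcal T_k}\|\Delta_{k,t}\|_1$.

**Lemma 4.** *For every episode $k$,*

$$
\mathbb E\|\delta_k\|_\infty^8\le Q\,T^{-2}\log^4T,\qquad \mathbb E\sum_{t<t_k}\|\Delta_{k,t}\|_1^2\le Q\log T .
$$

*Proof of Theorem 3.* Apply Theorem 2 with $\omega=\omega_*$ and $\omega'=\omega_k$, and write $\phi_{t,o}=\phi(h^t,a_t,o)$. These vectors do not depend on $k$. For all $t>T_0$,

$$
|\Delta_{k,t}(o)-\langle\phi_{t,o},\delta_k\rangle|\le\xi_k:=24(L+1)^2\max\{G(\omega_*),G(\omega_k)\}^2\|\delta_k\|_\infty^2+\frac2T .
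$$

Both models have law $f$, so Theorem 1 bounds the eighth moments of $G(\omega_*)$ and $G(\omega_k)$ by $Q$. Lemma 4 and the Cauchy–Schwarz inequality then give

$$
\mathbb E[\xi_k^2]\le Q\,T^{-1}\log^6T. \tag{14}
$$

Define

$$
V_k=I+\sum_{j<k}\sum_{t\in\mathcal T_j}\sum_o\phi_{t,o}\phi_{t,o}^\top,\qquad
\Gamma_k=\delta_k^\top V_k\delta_k,\qquad
x_k=\min\Big\{1,\frac{\det V_{k+1}}{\det V_k}-1\Big\}.
$$

We have $\Gamma_k\le d+2\sum_{t<t_k}\|\Delta_{k,t}\|_1^2+2TO\xi_k^2$. Lemma 4 and (14) imply

$$
\mathbb E[\Gamma_k]\le Q\log^6T. \tag{15}
$$

Let $X=\sum_kx_k$. Since $x\le2\log(1+x)$ on $[0,1]$, the determinants telescope and

$$
\mathbb E[X]\le2d\,\mathbb E\log\big(1+4TO(L+1)^2G(\omega_*)^2\big)\le Q\log T. \tag{16}
$$

All eigenvalues of $V_k^{-1}V_{k+1}$ are at least one, so the largest is at most their product. If $x_k<1$, it follows that

$$
\sum_{t\in\mathcal T_k}\sum_o\langle\phi_{t,o},\delta_k\rangle^2=\delta_k^\top(V_{k+1}-V_k)\delta_k\le x_k\Gamma_k .
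$$

If $x_k=1$, we use $\|\Delta_{k,t}\|_1\le2$. In both cases,

$$
\sum_{t\in\mathcal T_k}\|\Delta_{k,t}\|_1\le2Nx_k+\sqrt{NO\,x_k\Gamma_k}+NO\xi_k .
$$

Summing over episodes and using the Cauchy–Schwarz inequality,

$$
\mathbb E\sum_k\sum_{t\in\mathcal T_k}\|\Delta_{k,t}\|_1
\le2N\,\mathbb E[X]+\sqrt{NO\,\mathbb E[X]\sum_k\mathbb E[\Gamma_k]}+NO\sum_k\mathbb E[\xi_k].
$$

By (14)–(16), the right side is at most $Q\sqrt T\log^{7/2}T$. Since $T_0+HN\le Q\sqrt T\log T$, Lemma 3 completes the proof. ∎

## 6 Conclusions

We have shown that posterior sampling learns smoothed average-cost POMDPs at the rate $\sqrt T$ from a single trajectory. The constant is polynomial whenever the number of observations is at least a fixed power of the number of states. The agent does not need to identify the model or its hidden state.

Three limitations remain. The bound is only quasi-polynomial for polylogarithmic alphabets, and it does not cover alphabets of constant size. Theorems 2 and 3 use positivity, although Lemma 2 does not. Finally, the result is statistical: the algorithm assumes exact posterior sampling and planning, and we have not optimized the polynomial factors.

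## A Regret Decomposition

*Proof of Lemma 3.* The warm-up contributes at most $T_0$. The episodes have deterministic lengths, and $\omega_k$ has law $f$. We may therefore replace $J(\omega_*)$ by $J(\omega_k)$ in the expected regret of episode $k$.

Write $v_k(h)=v(b_{\omega_k}(h);\omega_k)$. For $t\in\mathcal T_k$, let $Z_t(o)=c(a_t,o)+v_k(h^ta_to)$, which lies in $[0,H+1]$. By (1),

$$
J(\omega_k)+v_k(h^t)=\sum_o\nu_{\omega_k}(o|h^t,a_t)Z_t(o).
$$

Given $\omega_*$, $\omega_k$ and $h^t$, the observation $o_t$ has law $\nu_{\omega_*}(\cdot|h^t,a_t)$. Hence

$$
\mathbb E[c(a_t,o_t)-J(\omega_k)]=\mathbb E[v_k(h^t)-v_k(h^{t+1})]-\mathbb E\sum_o\Delta_{k,t}(o)Z_t(o).
$$

The first term telescopes to at most $H$ per episode. The second is at most $(H+1)\,\mathbb E\|\Delta_{k,t}\|_1$. ∎

## B Proofs of Section 5

*Proof of Lemma 4.* We use the defining property of posterior sampling: $(\omega_k,h^{t_k})$ and $(\omega_*,h^{t_k})$ have the same law.

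**Window vectors.** Divide the warm-up into $N$ rounds of length $L+n$. For $|g|\le n$, let $\hat W(g)$ be $A^{|g|}$ times the fraction of rounds whose last $n$ letters begin with $g$.

Given $\omega_*$ and the earlier rounds, the law of the state after $L$ random actions is within $(1-\sigma)^L\le1/T$ of $\mu$ in total variation. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-T^{-2}$,

$$
\|\hat W-W_{\omega_*}\|_\infty\le\varepsilon_0:=A^n\Big(\sqrt{\frac{\log(2dT^2)}{2N}}+\frac1T\Big).
$$

Since $\hat W$ is a function of $h^{t_k}$, the same holds with $\omega_k$ in place of $\omega_*$. Also $\|\delta_k\|_\infty\le1$. Thus $\mathbb E\|\delta_k\|_\infty^8\le(2\varepsilon_0)^8+2T^{-2}\le QT^{-2}\log^4T$.

**Past predictions.** Round a probability vector $y$ with $j$ entries to the probability vector proportional to $(\lceil3Tjy_i\rceil)_i$. Each entry decreases by a factor of at most $1+1/(3T)$. Apply this rounding to $b_0$ and to every row of $\theta$ and $\eta$. The likelihood of any history of length $T$ then decreases by a factor of at most $e$. The number $K$ of rounded models satisfies

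$$
\log K\le(S^2A+SO+S)\log\big(3T(S+O)+1\big).
$$

Let $q_t$ be the prediction of $o_t$ given $(h^t,a_t)$ under the uniform mixture of the rounded models. Pinsker's inequality and the chain rule for relative entropy give

$$
\mathbb E\sum_{t\le T}\|\nu_{\omega_*}(\cdot|h^t,a_t)-q_t\|_1^2\le2(1+\log K).
$$

The part of this sum with $t<t_k$ is a function of $(\omega_*,h^{t_k})$. Its expectation is therefore unchanged when $\omega_*$ is replaced by $\omega_k$. The triangle inequality gives $\mathbb E\sum_{t<t_k}\|\Delta_{k,t}\|_1^2\le8(1+\log K)$. ∎

## C Other Proofs

### C.1 Proof of Lemma 1

Let $V_\beta$ be the optimal cost with discount factor $\beta<1$. It is continuous and concave, takes values in $[0,(1-\beta)^{-1}]$, and satisfies

$$
V_\beta(b)=\min_a\Big[\sum_o(bM_{ao}\mathbf 1)c(a,o)+U_\beta(bP_a)\Big],\qquad
U_\beta(q)=\beta\sum_o(qD_o\mathbf 1)\,V_\beta\Big(\frac{qD_o}{qD_o\mathbf 1}\Big).
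$$

The function $U_\beta$ is also concave. Let $u_-$ and $u_+$ be its minimum and maximum. The vector $bP_a$ dominates $\sigma q$ for every distribution $q$, so concavity gives $\min V_\beta\ge\sigma u_++(1-\sigma)u_-$. Also $u_-\ge\beta\min V_\beta\ge\min V_\beta-1$. Hence $u_+-u_-\le1/\sigma$. Since $u_-\le V_\beta\le1+u_+$, the span of $V_\beta$ is at most $H$.

Concave functions of span at most $1/\sigma$ are uniformly Lipschitz on the distributions whose entries are all at least $\sigma$. The functions $V_\beta-\min V_\beta$ are therefore uniformly bounded and uniformly Lipschitz. Along some sequence $\beta\uparrow1$, they converge uniformly to a function $v$, and $(1-\beta)\min V_\beta$ converges to some $J\in[0,1]$. Passing to the limit gives (1). ∎

### C.2 Proof of Proposition 1

Let $\ell=S/2-1$. A state consists of a level in $\{0,\dots,\ell\}$ and a sign, and the initial state is uniform. The actions are $0$, $1$ and *restart*. The unknown parameter is a uniformly random key $z\in\{0,1\}^\ell$.

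At each step, with probability $1/S$, the next state is uniform. Otherwise:

- *restart* leads to $(0,+)$;
- a binary action at level $j<\ell$ leads to level $j+1$, keeping the sign if the action is $z_{j+1}$ and drawing a uniform sign if it is not;
- a binary action at level $\ell$ leads to level $0$ with a uniform sign.

Half of the observations cost $0$ and the others cost $1$. Observations are uniform within each half. The probability of cost $1$ is $1/2$ below level $\ell$, is $1/4$ at $(\ell,+)$, and is $3/4$ at $(\ell,-)$. Assumption 1 holds with the stated $\sigma$.

Repeating the pattern $(\textit{restart},z)$ shows that

$$
J\le\frac12-\frac{(1-1/S)^{S/2}}{2S}\le\frac12-\frac1{4S}.
$$

Along any action sequence that avoids this pattern, the signs at the visits to level $\ell$ are independent and uniform. The observations are then independent and uniform as well.

Until the pattern first occurs, we can therefore couple the algorithm with a run on independent uniform observations. That run is independent of $z$, so it contains the pattern with probability at most $T2^{-\ell}\le1/(8S)$. The expected total cost is thus at least $T/2-T/(8S)$, and the regret is at least $T/(8S)$. ∎
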